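\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bProof}{\noindent{\bf Proof: }}
\newcommand{\eProof}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{The Diverse Regime of a Heavily Overloaded Fountain Code Swarm Is Metastable Exactly When the File Has at Least Four Chunks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Westphal's peer-to-peer mechanism, a server hands one fresh fountain-coded chunk per slot to a newcomer, and greedy peers leave once they hold any $k$ chunks. The mechanism is designed for arrival rates $\lambda<k$. We ask how long it keeps working far above that rate, and how the answer depends on $k$.

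We fix $k$ and take $\lambda$ large. Call the swarm diverse if it has about $\lambda k/(k-1)$ peers at each stage of the download and no chunk is common. For $k\ge4$, a sufficiently diverse swarm stays diverse for $e^{\Omega(\lambda)}$ slots with high probability, even if the server leaves and an adversary tampers with a small constant fraction of the peers in every slot. For $k=2$ and $k=3$, tampering once with an arbitrarily small fixed fraction of a sufficiently diverse swarm can cause permanent collapse in bounded time, with high probability. We also prove a matching upper bound: for $k\ge4$, the expected number of uncongested slots is $e^{\Theta(\lambda)}$, from a sufficiently diverse start or from an empty one. The threshold comes from a replicator equation for the chunk frequencies, whose coefficient has the sign of $(k-1)(k-2)-4$.
\end{abstract}

\section{Introduction}

A peer-to-peer swarm gains upload capacity with every arrival, but it can use this capacity only while the peers hold different things. Greedy peers may end up all holding the same incomplete set of chunks. The throughput is then tied to that of the server, however many peers are waiting. This is the missing chunk syndrome~\cite{MR,HZ}.

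Westphal~\cite{W} proposed to raise this throughput without constraining the peers. The server uses a fountain code, so that any $k$ chunks decode the file, and it serves only newcomers. The stability region given in~\cite{W} is $\lambda<k$, where $\lambda$ is the mean number of arrivals per slot. The last simulation of that paper has $k=5$ and $\lambda=5.5$, and the swarm behaves well for a long time before it diverges.

We ask what becomes of this grace period as the overload gets worse. One might expect it to vanish, since the server reaches a vanishing fraction of the peers. The answer depends on whether random copying, left to itself, favors rare coded chunks or common ones. To first order it favors neither. We compute the second order term and find that it changes sign between $k=3$ and $k=4$.

For fixed $k\ge4$ and large $\lambda$, we deduce that a swarm which starts near its natural occupancy, with no common chunk, works for a time that \emph{grows} exponentially with $\lambda$. It needs no server during this time, and the exponential order is exact. For $k\le3$, an arbitrarily small bias can take such a swarm all the way to the missing chunk syndrome. As a corollary of the proof for $k\ge4$, such a swarm works forever with high probability if its large arrival rate grows like a suitable multiple of $\log t$, although a large constant rate eventually congests it.

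Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:model} gives the model and three theorems, which are proved in Sections~\ref{sec:long}--\ref{sec:small}. Section~\ref{sec:prac} draws practical consequences, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

In the uncoded baseline system, each peer must collect all $k$ original pieces through random contacts. The peers which lack only the same single piece form the `one-club'. In the coded system, a one-club is a large group of peers holding the same $k-1$ chunks.

Hajek and Zhu~\cite{HZ} prove that the baseline is transient when the arrival rate exceeds the server's rate. Zhu and Hajek~\cite{ZH} extend the analysis to peers which arrive with pieces, possibly coded. They suggest the longevity of the good quasi-equilibrium as a subject for future study. We address that subject for the mechanism of~\cite{W}, and we know of no earlier proof of the order of such a lifetime. Our Lemma~\ref{lem:trap}, which says that a large one-club persists, adapts their transience argument.

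Massouli\'e and Vojnovi\'c~\cite{MV} analyze the fluid equilibria and sojourn times of coupon replication systems. There, every arriving peer is given a coupon, so the server's effort is proportional to $\lambda$. Here the server disappears from the fluid limit, and the peers must maintain an unbounded variety of chunks by themselves.

Norros, Reittu and Eirola~\cite{NRE} show that the fluid equilibrium of the plain two-chunk system is unstable, and remark that two chunks may be the hardest case. The case $k=2$ of Theorem~\ref{th:small} is a variant of their result. The new points are the collapse at $k=3$ and the reversal at $k=4$.

The protocols of \cite{OAN,BW,RBPS} achieve stability by having peers forgo some useful transfers. We leave the peers greedy. De Souza e Silva et al.~\cite{SLMT} model the throughput obtained when the server favors deprived peers and the one-club is large. Our concern is the time before this club forms.

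Two of our tools are classical. Weighting individuals by their reproductive value is due to Fisher~\cite{F}. Exponential exit times are commonly derived from sets which trap the approximate orbits of a deterministic map; see for instance~\cite{FS}. We prove what we need directly, since our equilibrium is infinite dimensional and is neutral to first order.

\section{Model}\label{sec:model}

We use the slotted system of~\cite{W} with an ideal fountain code. Fix $k\ge2$. The state at time $t$ lists the sets of chunks held by the $N_t$ peers present. A peer with $i$ chunks is at \emph{stage} $i$, where $0\le i<k$. Each slot has three steps.
\begin{enumerate}
\item Every peer independently contacts a uniformly chosen other peer, if there is one. Suppose the two held $A$ and $B$, respectively, at the start of the slot. If $B\not\subseteq A$, the contact is \emph{useful}, and the first peer downloads a uniform element of $B\setminus A$.
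\item Peers with $k$ chunks leave.
\item A number $\xi\ge1$ of peers arrive. One receives from the server a chunk never issued before. The others are empty.
\end{enumerate}
The numbers $\xi$ are drawn independently with mean $\lambda$, and $\xi-1$ is Poisson or binomial. The binomial case gives bounded arrivals, as in~\cite{W}. Constants may depend on $k$ and on previously chosen parameters, but never on $\lambda$ or on the initial state. Put
\[
\nu=\frac{k}{k-1}.
\]

\begin{definition}
A state is \emph{$\epsilon$-diverse} if each stage has between $(\nu-\epsilon)\lambda$ and $(\nu+\epsilon)\lambda$ peers, and no chunk is held by more than $\epsilon\lambda$ peers.
\end{definition}

In such a state, each contact is useful with probability $1-1/k+O(\epsilon+1/\lambda)$. This corresponds to a download time of about $k^2/(k-1)\le k+2$ slots.

\begin{definition}
The \emph{lifetime} $\tau$ is the total number of times $t$ at which the swarm is uncongested, meaning $N_t\le3k\lambda$. The swarm \emph{collapses} at time $t_0$ if there is a set $S$ of $k-1$ chunks such that, for every $t\ge t_0$, we have $N_t>3k\lambda+\lambda(t-t_0)/2$ and at least $90\%$ of the peers hold exactly $S$.
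\end{definition}

An $\epsilon$-diverse state with $\epsilon\le1$ is uncongested. Our results are the following.

\begin{theorem}\label{th:long}
Let $k\ge4$ and $0<\epsilon\le1$. There are $\eta,\kappa>0$ such that, for all large $\lambda$ and every $\eta$-diverse initial state, with probability at least $1-e^{-\kappa\lambda}$ the state is $\epsilon$-diverse at all times $t\le e^{\kappa\lambda}$. This remains true if, after each slot, an adversary who knows the past adds, removes, or alters the holdings of up to $\eta\lambda$ peers.
\end{theorem}

\begin{theorem}\label{th:order}
For every $k\ge2$ there is $C$ such that $\E\tau\le e^{C\lambda}$ for all large $\lambda$ and every initial state. For $k\ge4$, we have $\E\tau=e^{\Theta(\lambda)}$ if the initial state is empty, or is $\eta$-diverse for a sufficiently small fixed $\eta$.
\end{theorem}

\begin{theorem}\label{th:small}
Let $k\in\{2,3\}$ and $0<\eta\le1$. There are $\eta',\kappa,T>0$ such that the following holds for all large $\lambda$. Every $\eta'$-diverse state can be changed, by altering the holdings of at most $\eta\lambda$ peers, into an $\eta$-diverse state from which the swarm collapses by time $T$ with probability at least $1-e^{-\kappa\lambda}$.
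\end{theorem}

We call the diverse regime \emph{metastable} if the conclusion of Theorem~\ref{th:long}, without the adversary, holds for every $\epsilon$. By Theorems~\ref{th:long} and~\ref{th:small}, it is metastable exactly when $k\ge4$. Informally, the threshold results from two opposing effects.

{\bf A common chunk keeps its holders longer:} A holder of chunk $c$ wastes a slot when it contacts a peer holding only $c$. It therefore stays longer and uploads $c$ more often. In suitable units, this gain is $1$.

{\bf A common chunk has fewer takers:} A peer which already holds $c$ will not download it again. In the same units, this loss is $(k-1)(k-2)/4$. It equals $1/2$ for $k=3$ and $3/2$ for $k=4$.

\section{Proof of Theorem~\ref{th:long}}\label{sec:long}

\subsection{The Fluid Map}

Label the chunks by points of $[0,1]$. A \emph{profile} is a finite measure $\mu$ on sets of at most $k-1$ labels. The profile $\mu_t$ of the swarm gives mass $1/\lambda$ to each peer's set. Write
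\[
\mu[D,i]=\mu\{A:A\supseteq D,\ |A|=i\},\qquad n_i=\mu[\emptyset,i],\qquad y_i(c)=\mu[\{c\},i],
\]
and put $n=\sum_i n_i$, $z=n_0/n$ and $p=1-z$. The \emph{holder mass} of $c$ is $\sum_i y_i(c)$. We compare profiles using the pseudometric
\[
d(\mu,\tilde\mu)=\sup_{D,i}\big|\mu[D,i]-\tilde\mu[D,i]\big|.
\]

The fluid map $\Phi$ updates each set $A$ as in step 1, using a set $B$ drawn from $\mu/n$. It then discards the sets of size $k$ and adds a unit mass at $\emptyset$. A holder mass at most doubles under $\Phi$. Unless they are attached to constants or labels, primes denote values after one step. If two independent samples from $\mu/n$ are almost surely disjoint, the stage masses follow the map $G$ given by
\begin{equation}\label{eq:G}
n_0'=1+zn_0,\qquad n_i'=zn_i+pn_{i-1}\quad(1\le i<k).
\end{equation}
This map fixes $(\nu,\dots,\nu)$.

\begin{lemma}\label{lem:fluid}
Fix $\bar n$. The map $\Phi$ is uniformly continuous for $d$ on the profiles with $1/4\le n\le\bar n$. For each $\gamma>0$ there is $\kappa_1>0$ such that, for large $\lambda$ and any current state with mass in this range, $d(\mu_{t+1},\Phi\mu_t)\le\gamma$ with probability at least $1-e^{-\kappa_1\lambda}$.
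\end{lemma}

\bProof
Fix $\theta>0$, and let $H$ be the set of labels with holder mass at least $\theta$ in $\mu$. Then $|H|\le k\bar n/\theta$. If $d(\mu,\tilde\mu)\le\theta$, every other label has holder mass at most $k\theta$ in both profiles. So for $D\not\subseteq H$, both $\Phi\mu[D,i]$ and $\Phi\tilde\mu[D,i]$ are $O(\theta)$.

Call $(A\cap H,|A|)$ the type of $A$. If $A\cap B\subseteq H$, the law of the updated type of $A$ depends only on the types of $A$ and $B$. The remaining pairs have mass $O(\theta)$. Up to $O(\theta)$, the values $\Phi\mu[D,i]$ with $D\subseteq H$ are therefore Lipschitz functions of the type masses, and the same functions serve for $\tilde\mu$. By inclusion--exclusion, the type masses are linear combinations of the $\mu[D,i]$ with $D\subseteq H$. Hence $d(\Phi\mu,\Phi\tilde\mu)\le O(\theta)+C_\theta\, d(\mu,\tilde\mu)$, which proves uniform continuity.

Given the state, $\lambda\mu_{t+1}[D,i]$ is a sum of $N_t$ independent indicators and the contribution of the arrivals. Its mean is $\lambda\Phi\mu_t[D,i]+O(1)$, where the error comes from the server's chunk and the exclusion of self-contacts. Only $O(\lambda^{k-1})$ pairs $(D,i)$ can give a nonzero value. Chernoff bounds and a union bound finish the proof.
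\eProof

Iterating the continuity statement gives the following \emph{tracking property}. Given $T$, $\bar n$ and $\gamma'>0$, there is $\gamma>0$ such that, for every $\mu$ with mass in $[1/2,\bar n]$ and every $t\le T$,
\begin{equation}\label{eq:track}
d(\mu_0,\mu)\le\gamma\ \text{ and }\ d(\mu_{j+1},\Phi\mu_j)\le\gamma\ \text{ for all }j<t
\quad\Longrightarrow\quad d(\mu_t,\Phi^t\mu)\le\gamma'.
\end{equation}

\subsection{Selection Among Chunks}

We give a copy of a chunk held at stage $i\ge1$ the value $v_i=\sum_{j=i}^{k-1}1/j$, with $v_k=0$. Exchanging the order of summation gives
\begin{equation}\label{eq:sums}
\sum_{i=1}^{k-1}v_i=k-1,\qquad
\nu\sum_{i=1}^{k-1}iv_i=\frac{k(k+2)}4,\qquad
\sum_{i=1}^{k-1}iv_{i+1}=\frac{(k-1)(k-2)}4.
\end{equation}
For a finitely supported profile, put
\[
V(c)=\sum_{i\ge1}v_iy_i(c),\qquad V=\sum_cV(c)=\sum_{i\ge1}iv_in_i,\qquad f(c)=\frac{V(c)}{V}.
\]
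We call $f(c)$ the \emph{share} of $c$. Let $F=\max_cf(c)$ and $h=\sum_cf(c)^2$, so that $h\le F$. When the stage masses are near $\nu$, the holder mass of $c$ is within constant factors of $f(c)$.

Let $m$ be a large integer, $\delta=(\log m)/m$ and $\ell=\lceil\log^2m\rceil$. In the next two lemmas, implied constants depend only on $k$, and $\tO$ also hides a fixed power of $\log m$.

\begin{lemma}\label{lem:rep}
Let $k\ge3$. Consider the orbit under $\Phi$ of a finitely supported profile with $\max_i|n_i-\nu|\le\delta$. Suppose that $F\le5/m$ at all times up to $t_1$.
\begin{enumerate}
\item[(a)] Up to time $t_1+1$, $\max_i|n_i-\nu|$ is $O(\delta)$, and from time $\ell$ on it is $O(1/m)$.
\item[(b)] At times $t\le t_1$, $f'(c)=f(c)(1+O(\delta))$ for all $c$.
\item[(c)] At times $2\ell\le t\le t_1$, for all $c$,
\begin{equation}\label{eq:rep}
f'(c)=f(c)\Big[1+s\big(h-f(c)\big)+\tO(m^{-2})\Big],\qquad
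s=\frac{(k-1)(k-2)-4}{k(k+2)}.
\end{equation}
\end{enumerate}
\end{lemma}

\bProof
While the stage masses are near $\nu$, the sets which meet a given set of at most $k-1$ labels have mass $O(1/m)$. So intersecting pairs $(A,B)$ have mass $O(1/m)$, and those with $c\in A\cup B$ have mass $O(f(c)/m)$.

\emph{Stages.} The stage masses follow $G$ up to $O(1/m)$. At the fixed point, row $i\ge1$ of the Jacobian of $G$ has $1/k$ in column $i$, $1-1/k$ in column $i-1$, and zeros elsewhere. The absolute values in row $0$ sum to $(3k-2)/k^2<1$. So the $k$-th power of the Jacobian has all absolute row sums below $1$. In a suitable norm, $G$ is thus a contraction near the fixed point. Induction on time gives (a).

\emph{Single chunks.} Put $\phi(c)=\sum_{j\ge1}y_j(c)/j$. Treating all pairs as disjoint, we get
\[
y_i'(c)=zy_i(c)+py_{i-1}(c)+\frac{n_{i-1}}n\phi(c)+O(f(c)/m).
\]
By (a), this reads $y'(c)=\Lambda y(c)+O(\delta f(c))$, where, with $y_0=0$,
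\[
(\Lambda y)_i=\frac{y_i}k+\frac{y_{i-1}}\nu+\frac1k\sum_{j=1}^{k-1}\frac{y_j}j\qquad(1\le i<k).
\]
The matrix $\Lambda$ is positive. For the eigenvalue $1$ it has the right eigenvector $(1,2,\dots,k-1)$ and, by (\ref{eq:sums}), the left eigenvector $(v_i)$. Thus $V'(c)=V(c)(1+O(\delta))$, which gives (b).

By the Perron--Frobenius theorem, the powers of $\Lambda$ converge geometrically to a projection onto the right eigenvector. Apply this over the last $\ell$ steps. At times $t\ge\ell$, the vector $y(c)$ is a multiple of $(1,\dots,k-1)$ up to $\tO(f(c)/m)$. The identity $V(c)=f(c)V$ determines the multiple:
\begin{equation}\label{eq:shape}
y_i(c)=\nu i f(c)\big(1+\tO(1/m)\big),\qquad
\frac{\phi(c)}n=\frac{f(c)}\nu\big(1+\tO(1/m)\big).
\end{equation}

\emph{Pairs of chunks.} Let $\psi_i$ be the mass at stage $i$ holding two given labels. A peer remains at its stage with probability at most $z+O(1/m)\le1/2$. A new holder of both labels arises only when a holder of one contacts a holder of the other. So $\psi_i'\le\psi_i/2+\psi_{i-1}+O(m^{-2})$, with $\psi_1=0$. It follows that
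\begin{equation}\label{eq:pairs}
\psi_i=O(m^{-2})\quad\text{at times }t\ge\ell.
\end{equation}

We also need the shares of the chunks which accompany $c$. Let
\[
u_i(c)=\int_{B\ni c,\ |B|=i}\ \sum_{c'\in B\setminus\{c\}}f(c')\,\mu(dB).
\]
This is $O(f(c)/m)$, and $u_1(c)=0$. A holder of $c$ at stage $i$ has either stayed there, or added a chunk to a set containing $c$, or just downloaded $c$. Ignoring intersections and the change in $f$ costs $\tO(f(c)m^{-2})$. Up to this error, for $i\ge2$ and $t\ge\ell$,
\begin{align*}
u_i'(c)&=zu_i(c)+pu_{i-1}(c)+y_{i-1}(c)\sum_{c'}f(c')\frac{\phi(c')}n+\frac{\phi(c)}n\sum_{c'}f(c')y_{i-1}(c')\\
&=\frac{u_i(c)}k+\frac{u_{i-1}(c)}\nu+2(i-1)f(c)h,
\end{align*}
where we used (\ref{eq:shape}). This recursion is triangular with diagonal $1/k$. By (b), $f(c)h$ changes by a factor $1+\tO(1/m)$ over $\ell$ steps. Solving for the fixed point, we obtain at times $t\ge2\ell$
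\begin{equation}\label{eq:comp}
u_i(c)=\nu i(i-1)f(c)h+\tO(f(c)m^{-2}).
\end{equation}

\emph{The drift.} A holder $B$ of $c$ loses value $1/|B|$ when it downloads. A peer $A$ which downloads $c$ gains $v_{|A|+1}$. We therefore have the exact identity
\[
V'(c)-V(c)=\frac1n\iint_{B\ni c}\left[\one_{c\notin A}\frac{v_{|A|+1}}{|B\setminus A|}-\frac{\one_{A\not\subseteq B}}{|B|}\right]\mu(dA)\,\mu(dB),
\]
where the first term is zero if $c\in A$. Write $i=|A|$ and $j=|B|$. On disjoint pairs the bracket equals $b_{ij}=(v_{i+1}-\one_{i\ge1})/j$. We integrate $b_{ij}$ over all pairs and then correct for intersections.

The integral of $b_{ij}$ contributes $\omega\phi(c)$, where $\omega=\sum_in_iv_{i+1}/n-p$ does not depend on $c$. By (a) and (\ref{eq:sums}), $\omega=O(\delta)$. By (\ref{eq:shape}), the contribution is $(\omega n/\nu)f(c)+\tO(f(c)m^{-2})$.

By (\ref{eq:pairs}), the pairs with $c\in B$ and $|A\cap B|\ge2$ have mass $O(f(c)m^{-2})$. Up to this error, we may make one correction for each common label, as if it were the only one.

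If $A\cap B=\{c'\}$ with $c'\ne c$, the bracket exceeds $b_{ij}$ by
\[
e_{ij}=\frac{v_{i+1}}{j(j-1)}+\frac{\one_{i=1}}j.
\]
By (\ref{eq:shape}), these corrections add up to $(\nu/n)\sum_{i\ge1,j\ge2}i\,e_{ij}u_j(c)+\tO(f(c)m^{-2})$. By (\ref{eq:comp}), the main term is $f(c)h$ times a bounded factor independent of $c$, up to the same error.

If $A\cap B=\{c\}$, the bracket exceeds $b_{ij}$ by $(\one_{i=1}-v_{i+1})/j$. By (\ref{eq:sums}) and (\ref{eq:shape}), these corrections add up to
\[
\frac{\phi(c)}n\Big[y_1(c)-\sum_{i\ge1}v_{i+1}y_i(c)\Big]
=\Big[1-\frac{(k-1)(k-2)}4\Big]f(c)^2+\tO(f(c)m^{-2}).
\]

Since $V=k(k+2)/4+O(\delta)$, we have shown that
\[
V'(c)=V(c)\big[1+\Gamma-sf(c)+\tO(m^{-2})\big],
\]
with $\Gamma=O(\delta)$ independent of $c$. Summing over $c$ gives $V'=V[1+\Gamma-sh+\tO(m^{-2})]$. Dividing proves (c).
\eProof

For $k\ge4$ we have $s>0$, and (\ref{eq:rep}) pushes the shares toward each other. This alone does not confine $F$, because the main term vanishes whenever all nonzero shares are equal. We also need to keep enough chunks in circulation. Let $R$ be the sum of all the shares except the $m-1$ largest. Let $\mathcal T$ be the set of finitely supported profiles with
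\[
\max_i|n_i-\nu|\le\delta,\qquad F\le\frac4m,\qquad R\ge\frac1{8m}.
\]

\begin{lemma}\label{lem:block}
Let $k\ge4$, let $m$ be large, and put $T=\lceil m^{3/2}\rceil$. An orbit of $\Phi$ which starts in $\mathcal T$ has $F\le5/m$ and $\max_i|n_i-\nu|=O(\delta)$ up to time $T$. At time $T$ it satisfies
\[
\max_i|n_i-\nu|\le\frac\delta2,\qquad F\le\frac3m,\qquad R\ge\frac1{4m}.
\]
\end{lemma}

\bProof
Lemma~\ref{lem:rep} applies as long as $F\le5/m$. During the first $2\ell$ steps, each share changes by a factor $1+o(1)$ as $m\to\infty$. Afterwards we use (\ref{eq:rep}). The map $x\mapsto x(1+s(h-x))$ is increasing on $[0,5/m]$, and every share outside the $m-1$ largest is at most $\min(R,1/m)$. Both $F$ and $R$ are monotone and homogeneous functions of the vector of shares. Hence
\begin{align}
F'&\le F\big[1+s(h-F)+\tO(m^{-2})\big],\label{eq:F}\\
R'&\ge R\big[1+s(h-\min(R,1/m))-\tO(m^{-2})\big].\label{eq:R}
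\end{align}
Since $h\le F$ and $T\cdot\tO(m^{-2})=o(1)$, $F$ grows by at most a factor $1+o(1)$ over any subinterval of $[0,T]$. So $F\le5/m$ throughout, by induction. The claims about the $n_i$ follow from Lemma~\ref{lem:rep}(a).

At time $2\ell$ we have $F/R\le33$. Whenever $F>2/m$, (\ref{eq:F}) and (\ref{eq:R}) give $F'/R'\le(1-s/(2m))F/R$. Since $F/R\ge F$, this cannot continue for more than $O(m\log m)$ steps. So $F\le2/m$ at some time before $T$, and then $F\le3/m$ at time $T$.

Whenever $R\le1/(2m)$, the Cauchy--Schwarz inequality for the $m-1$ largest shares gives $h\ge(1-R)^2/(m-1)\ge1/m$. Then (\ref{eq:R}) gives $R'\ge(1+s/(3m))R$. So $R$ exceeds $1/(2m)$ at some time $2\ell+O(m)$. It can fall only from above this level, and only by a factor $1-O(1/m)$ in a step. Hence $R\ge1/(4m)$ at time $T$.
\eProof

We can now prove Theorem~\ref{th:long}. Fix $m$ so large that the profiles in Lemma~\ref{lem:block} have stage masses within $\epsilon/2$ of $\nu$ and holder masses at most $\epsilon/2$. Near these profiles, the stage masses, the holder masses, $F$ and $R$ are Lipschitz for $d$, with constants depending on $m$. By (\ref{eq:track}) and the margins in Lemma~\ref{lem:block}, there is $\gamma>0$ with the following property. If $\mu_0\in\mathcal T$, then for as long as every step satisfies
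\begin{equation}\label{eq:step}
d(\mu_{t+1},\Phi\mu_t)\le\gamma,
\end{equation}
the state is $\epsilon$-diverse, and its profile is in $\mathcal T$ at every multiple of $T$.

Choose $\eta\le\min(\delta,\gamma/2)$ so small that $\eta$-diverse states have $F\le1/(2m)$. They then have $R\ge1/2$, so their profiles lie in $\mathcal T$. The adversary moves the profile by at most $\eta$ in each slot. By Lemma~\ref{lem:fluid} with $\gamma/2$, the probability that (\ref{eq:step}) first fails at any given step is at most $e^{-\kappa_1\lambda}$. A union bound gives the theorem with $\kappa=\kappa_1/2$. \eProof

\section{Proof of Theorem~\ref{th:order}}\label{sec:order}

We first show that a large one-club persists, and then bound the cost of creating one. Given a set $S$ of chunks, call a peer \emph{inside} if its set is contained in $S$, and \emph{outside} otherwise. Let $I$ and $J$ count the inside and outside peers. Put $\beta=1/(12k)$.

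\begin{lemma}\label{lem:trap}
Let $k\ge2$. There are $L,\kappa>0$ such that the following holds for large $\lambda$. If $N_0\ge L\lambda$, and all but at most $\beta N_0/k$ peers hold the same set $S$ of $k-1$ chunks, then the swarm collapses at time $0$ with probability at least $1-e^{-\kappa\lambda}$.
\end{lemma}

\bProof
Summing over peers, define
\[
U=\sum_{A\ne S}(k-|A|),\qquad X=I-3\sum_{A\not\subseteq S}(k-|A|).
\]
Then $U_0\le\beta N_0$ and $X_0\ge N_0-4U_0\ge3N_0/4$. Let $\zeta$ be the first time at which $U>\beta N$, and consider a slot starting before $\zeta$. A contact with a holder of $S$ is useful to every peer whose set is not $S$.

Each outside peer raises $X$ by $3$ with probability at least $1-\beta$. An inside peer contacts an outside peer with probability $J/(N-1)$. This lowers $X$ by $1$ if the inside peer holds $S$, and by at most $3k$ otherwise. There are at most $\beta N$ inside peers of the second kind. So the contacts raise $X$ in expectation by at least $(3-3\beta-1-1/3)J\ge J$.

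The contributions of the peers are independent and bounded, and their second moments sum to $O(J)$. For a small fixed $\theta>0$, their sum $\Delta$ therefore satisfies $\E e^{-\theta\Delta}\le\exp(-\theta J+O(\theta^2J))\le1$. The arrivals add $\xi-1-3(k-1)$ to $X$, and
\[
\E e^{-\theta(\xi-1-3(k-1))}\le e^{-(\lambda-1)(1-e^{-\theta})+3k\theta}\le e^{-\theta\lambda/2}.
\]
So $\exp(-\theta(X_t-\lambda t/2))$, stopped at $\zeta$, is a supermartingale. By the maximal inequality, with probability at least $1-e^{-\theta N_0/4}$,
\begin{equation}\label{eq:grow}
N_t\ge X_t\ge(N_0+\lambda t)/2\quad\text{for all }t\le\zeta.
\end{equation}

Before $\zeta$, the contacts lower $U$ in expectation by at least $U/(2k)$. They cause at most $2J\le N/(6k)$ departures in expectation. So just before the arrivals, $U-\beta N$ has conditional mean at most $-\beta N_t/(3k)$. By Hoeffding's inequality, it is at most $-\beta N_t/(6k)$ except with probability $e^{-\Omega(N_t)}$. The arrivals add at most $k\xi$, and $\mathbf P(\xi\ge x)\le e^{2\lambda-x}$. If $L$ is large and $N_t\ge L\lambda/2$, the conditional probability that $\zeta=t+1$ is thus $e^{-\Omega(N_t)}$.

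Summing over $t$ along (\ref{eq:grow}), we find that $\zeta=\infty$ and (\ref{eq:grow}) holds, except with probability $e^{-\Omega(\lambda)}$. For $L>6k$, this is a collapse.
\eProof

\begin{lemma}\label{lem:force}
Let $k\ge2$ and let $\lambda$ be large. From any state with at most $3k\lambda$ peers, the swarm reaches the hypothesis of Lemma~\ref{lem:trap} by time $\sqrt\lambda$ with probability at least $e^{-O(\lambda)}$.
\end{lemma}

\bProof
We condition each slot, given the past, on a suitable event. In every slot we require $\lambda/2\le\xi\le2\lambda$. From time $1$ on we maintain an increasing set $S$ of at most $k-1$ chunks, initially empty. We require that inside peers contact inside peers, and that outside peers make useful contacts.

Under these requirements, inside peers stay inside and never leave. No peer stays outside for more than $k-1$ slots. Only one outside peer arrives per slot, so $J$ never exceeds an earlier value by more than $k$, and $J\le k$ from time $k$ on.

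We enlarge $S$ at the start of each slot, preserving the following invariant: every chunk of $S$ has at least $\max(1,J/2^{k+1})$ inside holders. First, from time $k$ on, if $|S|<k-1$ we add the newest chunk. This respects the invariant because $J\le k$, and it ensures that $|S|=k-1$ by time $2k$.

Second, suppose that fewer than $J/2^{k+1}$ peers are useful to some outside peer, which holds $A$. Then $S\subseteq A$ by the invariant, and more than $J/2$ outside peers hold subsets of $A$. So some $B\subseteq A$ with $B\not\subseteq S$ is the set of $g\ge J/2^k$ peers. Replace $S$ by $S\cup B\subseteq A$. These $g$ peers become inside, and all later values of $J$ are at most $2^kg+k\le2^{k+1}g$. The invariant is preserved. We repeat this until every outside peer has at least $J/2^{k+1}$ useful peers.

The inside peers meet their requirement with probability $((I-1)/(N-1))^I\ge e^{-2J}$. The required event therefore has probability at least
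\[
\tfrac12\,e^{-2J}\left(\frac{J}{2^{k+1}N}\right)^J,
\]
where the last factor is $1$ if $J=0$. This is $e^{-O(\lambda)}$ in each of the first $k$ slots, and $\lambda^{-O(1)}$ in each later slot up to time $\sqrt\lambda$. The product is $e^{-O(\lambda)}$ on every path. So it suffices to succeed with probability $1/2$ in the process which is conditioned slot by slot.

In that process, inside peers contact each other uniformly and independently. Put $\beta'=\beta/(2k^2)$. After time $2k$, fix $c\in S$ and let $H$ count its inside holders. Call a time bad for $c$ if $H\le(1-\beta')I$. At a bad time, the number of inside peers which download $c$ is a sum of independent indicators with mean at least $\beta'H/k$. By the Paley--Zygmund inequality, it reaches half its mean with probability bounded below. So $\log H$ gains a positive constant in expectation.

Since $H$ never decreases and $1\le H=O(\lambda^{3/2})$, the expected number of bad times is $O(\log\lambda)$. With probability at least $1/2$, some time in $[\sqrt\lambda/2,\sqrt\lambda]$ is bad for no $c\in S$. At that time $N=\Omega(\lambda^{3/2})$, and at most $k\beta'I+k\le\beta N/k$ peers have a set other than $S$.
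\eProof

By these two lemmas, each uncongested state is followed, with probability at least $e^{-O(\lambda)}$, by a collapse within $\sqrt\lambda$ slots. The Markov property gives $\E\tau\le(\sqrt\lambda+1)e^{O(\lambda)}$ from every state. Theorem~\ref{th:long} gives the lower bound from a diverse state. It remains to treat the empty state.

Let $M=\lceil\log^2\lambda\rceil$. Call a state \emph{primed} if it has at most $2M$ distinct chunks, $n_0\ge1/2$, $n\le3M$, and, for all $i\ge1$ and all $c$,
\[
M^5\le\lambda n_i\le2M^5,\qquad y_i(c)\le2in_i/M.
\]

\begin{lemma}\label{lem:prime}
Let $k\ge4$ and $\eta>0$. From a primed state, the swarm reaches an $\eta$-diverse state in $O(\log\lambda)$ slots with probability $1-o(1)$.
\end{lemma}

\bProof
Put $t_*=\lceil5\log\lambda\rceil$ and $q=n-n_0$. Let $\rho$ be the least number, not below $2/M$, such that $y_i(c)\le\rho in_i$ for all $i$ and $c$. Put $\varepsilon=\rho/z$.

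\emph{One slot.} Suppose that $\rho\le4/M$, $n_0\ge1/2$, $\lambda n_i\ge M^5/2$ for all $i$, and $\varepsilon$ is small. A given peer's set meets at most a fraction $k^2\rho$ of the sets at each nonzero stage. So the expected stage masses after the slot are given by (\ref{eq:G}), up to factors $1+O(\varepsilon)$.

A peer $A$ which contacts a holder $B$ of $c$ obtains $c$ with probability at most $1/|B|+\one_{A\cap B\ne\emptyset}$. Since $\sum_jy_j(c)/j\le\rho q$, the expected mass of new holders at stage $i$ is at most $\rho pn_{i-1}(1+O(\rho))$. Adding the old holders gives
\[
\E y_i'(c)\le\big(zy_i(c)+py_{i-1}(c)+\rho pn_{i-1}\big)(1+O(\varepsilon))
\le\rho i\,(zn_i+pn_{i-1})(1+O(\varepsilon)).
\]
The last bound and the expected stage masses all represent $\Omega(M^4)$ peers. So the server's one new chunk is harmless, and a further relative error of $1/M$ has probability $e^{-\Omega(M^2)}$ by Chernoff's bound. There are $O(M)$ chunks. Thus with probability $1-o(1)$, in every such slot before $t_*$, we have $\xi\le2\lambda$ and
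\begin{equation}\label{eq:rel}
n_i'=G_i(n_0,\dots,n_{k-1})(1+O(\varepsilon))\ \text{ for all }i,\qquad\rho'\le\rho(1+O(\varepsilon)).
\end{equation}
We work on this event.

\emph{The errors are summable.} As long as the sum of the past values of $\varepsilon$ is below a small constant, (\ref{eq:rel}) preserves our assumptions on $\rho$ and the $n_i$. We show that this sum, including the present value, is then $o(1)$. By induction, this holds up to $t_*$. From (\ref{eq:rel}) and $n'\le n+2$,
\[
q'\ge2zq(1-O(\varepsilon))\ge\min(q,n_0)(1-O(\varepsilon)),\qquad z'\ge z^2/3.
\]
Initially $z\ge3/4$. While this lasts, $\varepsilon=O(1/M)$ and $q'\ge1.4q$. Since $n\le4M$, this phase ends at a time $t_0\le4\log\lambda$, when $q\ge n_0/3\ge1/6$.

From then on $q\ge1/7$ and $n_0'/q'\le(1/2+O(\varepsilon))n_0/q+8$. So $n_0/q\le20$ and $p\ge1/21$. The remaining work $W=\sum_i(k-i)n_i$ satisfies $n\le W\le kn$ and
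\[
W'=(W-pn+k)(1+O(\varepsilon)).
\]
Hence $n=O(M\theta^j+1)$ at time $t_0+j$, for a constant $\theta<1$. Since $z\ge1/(2n)$, we have $\varepsilon=O(\theta^j+1/M)$ at that time. The inequality $z'\ge z^2/3$ also gives $\varepsilon\le C_j/M$, with $C_j$ independent of $\lambda$. By dominated convergence and $t_*=o(M)$, the sum of the errors is $o(1)$.

\emph{The stages equalize.} At time $t_*$, the stage masses lie in a fixed compact set $\mathcal K=\{n\le C,\ n_0\ge1/2,\ q\ge1/7\}$, and all holder masses are $O(1/M)$. The profile is thus within $o(1)$ of one with the same stage masses and independent uniform labels. On such profiles $\Phi$ acts by $G$ and keeps all holder masses zero. By Lemma~\ref{lem:fluid} and (\ref{eq:track}), it suffices to show that the iterates of $G$ converge to $(\nu,\dots,\nu)$ uniformly on $\mathcal K$. The fixed point is locally attracting, so pointwise convergence is enough.

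Along an orbit of $G$, the preceding estimates with $\varepsilon=0$ show that $n$ is bounded and $p$ is bounded away from zero. Put $n_{-1}=1/p=1+n_0/q$. Then $n_i'=zn_i+pn_{i-1}$ for all $i\ge0$. So the lower and upper limits of $n_i$ lie between those of $n_{i-1}$. Let $a\le b$ be the lower and upper limits of $n_0$, and note that $a\ge1$. We obtain
\[
b\le1+\frac b{(k-1)a},\qquad a\ge1+\frac a{(k-1)b}.
\]
Divide these by $b$ and $a$ respectively, and subtract. This gives $(1/a-1/b)(1-1/(k-1))\le0$. So $a=b=\nu$, and every $n_i$ converges to $\nu$.
\eProof

Finally, we reach a primed state from the empty one, requiring $\lambda/2\le\xi\le2\lambda$ throughout. For $M$ slots, let all contacts go to empty peers. This leaves $M$ peers with one distinct chunk each. For each $1\le i<k$, designate $M^5$ empty peers. During the next $k-1$ slots, let each of them contact $i$ prescribed peers among those $M$, so that each of the $M$ chunks is used equally often at each stage. Let all other contacts go to empty peers.

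The result is primed, and this scenario has probability $\exp(-O(M^5\log\lambda))$. Lemma~\ref{lem:prime} and Theorem~\ref{th:long} now give $\E\tau\ge\exp(\kappa\lambda-O(\log^{11}\lambda))$. This completes the proof of Theorem~\ref{th:order}. \eProof

\section{Proof of Theorem~\ref{th:small}}\label{sec:small}

The negative sign of $s$ only concerns small shares. To prove collapse we follow an orbit of $\Phi$ all the way to the one-club.

Fix a set $S$ of $k-1$ \emph{marked} labels and a number $0<w\le1/6$. Define a profile $\mu$ with all stage masses equal to $\nu$, as follows. For $k=2$, put mass $w$ on $S=\{a\}$. For $k=3$ and $S=\{a,b\}$, put mass $w$ on each of $\{a\}$, $\{b\}$, $\{a,b\}$, $\{a,*\}$ and $\{b,*\}$, where $*$ is an unmarked label. All other labels are unmarked, and unmarked labels are independent and uniform on $[0,1]$. Their holder masses stay zero under $\Phi$, so two independent samples almost surely share no unmarked label.

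\begin{lemma}\label{lem:small}
Let $k\in\{2,3\}$. Along the orbit $\Phi^t\mu$, the total mass is unbounded, while the mass of the sets other than $S$ is bounded.
\end{lemma}

\bProof
It is enough to establish two facts.
\begin{enumerate}
\item[(i)] The fraction of the mass holding any given marked label stays above some $\alpha>0$.
\item[(ii)] If $n$ is bounded, the fraction holding an unmarked label tends to zero.
\end{enumerate}
Indeed, a set other than $S$ lacks a marked label, so by (i) it grows with probability at least $\alpha$. Then $U=\int_{A\ne S}(k-|A|)\,\mu(dA)$ satisfies $U'\le(1-\alpha/k)U+k$ and is bounded. Every departure involves an unmarked label. If $n$ were bounded, (ii) would make the departing mass tend to zero, although a unit mass arrives at every step. So $n$ is unbounded.

Below, $x,x_0,y,y_0,u$ are fractions of the total mass. Their primed versions are new masses divided by the \emph{old} total mass. The inequalities between them which we propagate are homogeneous, so they survive renormalization.

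\emph{Two chunks.} Let $x$ and $x_0$ be the fractions holding $a$ and an unmarked label. Then $x'=x(2z+x)$ and $x_0'=2zx_0$. We have $n_0'=1+zn_0$ and $n_1'\ge2zn_1=zn_1+pn_0$. So the conditions $n_0,n_1\ge1$ and $n_0\le2n_1$ are preserved, and $x+x_0\ge1/3$. The ratio $x/x_0$ is multiplied by at least $1+x/2$ at each step. This gives (i), and then (ii).

\emph{Three chunks.} The orbit is symmetric in $a$ and $b$. Let $x,x_0,y,u,y_0$ be the fractions holding $\{a\}$, $\{*\}$, $\{a,b\}$, $\{a,*\}$ and two unmarked labels. An empty peer obtains $a$ with probability $\phi=x+(y+u)/2$. It obtains an unmarked label with probability $\phi_0=x_0+u+y_0$. Thus $p=2\phi+\phi_0$. Listing the possible contacts gives
\begin{align*}
x'&=x(z+x)+z\phi, & x_0'&=zx_0+z\phi_0,\\
y'&=y(z+3x+y)+2x\phi, & y_0'&=zy_0+x_0\phi_0,\\
u'&=u(z+\tfrac32x)+x\phi_0+x_0\phi.
\end{align*}
With $g=2z+x+x_0/2$, it follows that
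\begin{equation}\label{eq:phi}
\phi'=g\phi+\tfrac12xp+xy+\tfrac14xu+\tfrac12y^2,\qquad
\phi_0'=g\phi_0+\tfrac12x_0p+\tfrac32xu.
\end{equation}

The conditions
\begin{equation}\label{eq:inv}
1\le n_0\le2,\qquad n_1\ge1,\qquad n_1+n_2\ge2,\qquad x\le\tfrac34\phi
\end{equation}
hold initially, and they imply $z\le1/2$. The first three are preserved because $n_0'=1+zn_0$, $n_1'\ge zn_1+pn_0$, and $n_1'+n_2'\ge z(n_1+n_2)+p(n_0+n_1)$. The last is preserved because
\[
\tfrac34\phi'-x'\ge z(\tfrac12\phi-x)+x(\tfrac34\phi-x)+\tfrac38xp\ge-\tfrac13zx+\tfrac38xp\ge0.
\]

For $\sigma>0$, put $q=\sigma/(1+\sigma)$ and $r=\sigma/(1+q/3)$. The number $r$ increases from $0$ to $\infty$ with $\sigma$. Define the nested cones
\[
\mathcal C_\sigma:\qquad x\ge rx_0,\qquad y\ge\sigma u,\qquad\phi\ge r\phi_0.
\]
We claim that if a point of $\mathcal C_\sigma$ satisfies (\ref{eq:inv}) and $x>0$, then its image satisfies all three inequalities strictly. At such a point,
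\begin{equation}\label{eq:y}
y\ge q(y+u)=2q(\phi-x)\ge\tfrac12q\phi\ge\tfrac23qx.
\end{equation}
First, $x'-rx_0'\ge x^2>0$. Second, using $x\phi_0+x_0\phi\le2x\phi/r$ and (\ref{eq:y}),
\[
y'-\sigma u'\ge\tfrac32xy+2x\phi(1-\sigma/r)\ge2x\phi\left(\tfrac38q-\tfrac13q\right)>0.
\]
Third, by (\ref{eq:phi}) and (\ref{eq:y}),
\[
\phi'-r\phi_0'\ge x\left[y(1+q/3)+\tfrac14u-\tfrac32ru\right].
\]
The bracket is positive if $u=0$. Otherwise we use $y\ge r(1+q/3)u$ and $1/r\ge1/\sigma=1/q-1$. The bracket is then at least
\[
ru\left[(1+q/3)^2+\frac1{4r}-\frac32\right]
\ge ru\left[\frac{2q}3+\frac1{4q}-\frac34\right]
\ge ru\left[\sqrt{\frac23}-\frac34\right]>0.
\]
This proves the claim.

The initial point lies in $\mathcal C_\sigma$ for small $\sigma$, so the whole orbit does. Together with $2\phi+\phi_0\ge1/2$, this bounds $\phi$ below and proves (i).

Suppose now that $n$ is bounded. Then $x$ is bounded below, because the new mass of $\{a\}$ is at least $n_0\phi$. Let $\sigma_*$ be the supremum of the $\sigma$ for which the orbit enters $\mathcal C_\sigma$. If $\sigma_*$ were finite, a limit point of the orbit would lie in $\mathcal C_{\sigma_*}$ and satisfy (\ref{eq:inv}) and $x>0$. By the claim and continuity, the orbit would enter $\mathcal C_\sigma$ for some $\sigma>\sigma_*$. Hence $\sigma_*=\infty$ and $\phi_0\to0$. This proves (ii).
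\eProof

To prove Theorem~\ref{th:small}, take $w=\eta/6$. By Lemma~\ref{lem:small}, there is $T$ such that $\Phi^T\mu$ has mass at least $2L$, of which at most a fraction $\beta/(2k)$ is on sets other than $S$.

Given an $\eta'$-diverse state, choose $S$ among the unused labels. Create $\lfloor w\lambda\rfloor$ peers of each kind listed in the definition of $\mu$, by replacing chunks without changing any peer's stage. This alters at most $\eta\lambda$ peers. For small $\eta'$, the new state is $\eta$-diverse, and its profile is within $O(\eta'+1/\lambda)$ of $\mu$. By Lemma~\ref{lem:fluid} and (\ref{eq:track}), if $\eta'$ is small enough, the hypothesis of Lemma~\ref{lem:trap} holds at time $T$ except with probability $e^{-\Omega(\lambda)}$. That lemma concludes the proof. \eProof

\section{Practical Considerations}\label{sec:prac}

\subsection{Important Observations}

It is argued in~\cite{W} that coding and priority to newcomers must be combined to enlarge the stability region. For the exponential lifetime of a sufficiently diverse swarm with $k\ge4$, coding alone is enough. The adversary in Theorem~\ref{th:long} can undo the server's upload, or replace it by any other. The theorem therefore covers a server which picks peers at random, and a server which has left. It also covers a code with a fixed number $K$ of chunks, any $k$ of which decode the file. Here $K$ need only be large enough for $\eta$-diverse states to exist, a condition independent of $\lambda$ when $\lambda$ is large.

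A second observation is that growing demand can prevent congestion altogether.

\begin{corollary}\label{cor:grow}
Let $k\ge4$ and $0<\epsilon\le1$. There are $\eta,\kappa,\lambda_*>0$ with the following property. Let slot $t$ have a deterministic arrival rate $\lambda_t\ge\lambda_*$, where $|\lambda_{t+1}/\lambda_t-1|\le\eta$. Let the initial state be $\eta$-diverse for the rate $\lambda_0$. Then with probability at least $1-\sum_te^{-\kappa\lambda_t}$, the state at every time $t$ is $\epsilon$-diverse for the rate $\lambda_t$.
\end{corollary}

\bProof
Define $\mu_t$ by giving each peer mass $1/\lambda_t$. The change of normalization adds $O(\eta)$ to the left side of (\ref{eq:step}). For small $\eta$, the proof of Theorem~\ref{th:long} applies, and the first failure occurs at step $t$ with probability at most $e^{-\kappa\lambda_t}$.
\eProof

In particular, if $\lambda_t=\lambda_0+(2/\kappa)\log(1+t)$ with $\lambda_0$ large, such a swarm stays diverse forever with probability at least $1-2e^{-\kappa\lambda_0}$.

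\subsection{Algorithm Design}

For the empty start, Theorem~\ref{th:order} concerns the mean lifetime only. We have not shown that a typical run which opens at full load becomes diverse. Lemma~\ref{lem:prime} gives the operator a way to ensure this for $k\ge4$ and large $\lambda$. Before opening the swarm, the server spreads $\lceil\log^2\lambda\rceil$ coded chunks evenly over $O(\log^{10}\lambda)$ peers, so that the first arrivals produce a primed state. With probability $1-o(1)$, the swarm becomes diverse in $O(\log\lambda)$ slots and remains so for exponentially long.

Our constants are not explicit. The results describe fixed $k$ and large $\lambda$, and they give no numerical prediction for the run with $\lambda=5.5$ in~\cite{W}.

\section{Conclusion}\label{sec:con}

Near the diverse regime, random exchange of fountain-coded chunks favors the common chunks when $k\le3$ and the rare ones when $k\ge4$. Under heavy load, this regime is therefore metastable exactly when $k\ge4$, and the expected lifetime of a swarm started in it is then $e^{\Theta(\lambda)}$.

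Several questions remain. We have not determined how the exponent depends on $k$, or the typical outcome of an empty start. For $k=3$, we have not excluded long-lived regimes far from the diverse one.

\end{document}
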